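# Zero-Error Distribution Matching with a Constant Number of Gates per Symbol

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Boolean circuit complexity of probabilistic shaping is studied. A shaping set $\mathcal S$ consists of the length $n$ sequences over a fixed alphabet that satisfy a fixed finite-state constraint and a fixed number of additive cost constraints. Type classes and energy spheres are examples. It is shown that $k$ data bits can be matched to $\mathcal S$ and recovered without error by circuits with $O(n)$ gates whenever $2^k\le(1-1/n)|\mathcal S|$. Thus at most one bit per block is lost compared to ideal enumerative coding, while the number of gates per symbol stays bounded. The same gate count is obtained for lossless compression. As a consequence, the rate of shaped bit-metric decoding and the capacity of every discrete memoryless channel are achievable by transmitters whose number of gates per channel use depends only on the size of the input alphabet. The circuits are non-uniform and the constants are large. No bound is claimed on the circuit depth or on the complexity of the channel decoder.

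## I. Introduction

Probabilistic shaping needs a *distribution matcher*, which maps uniform data bits to symbol sequences with prescribed statistics, and a *dematcher*, which recovers the bits. In [1], Böcherer showed that *signal shaping with bit-metric decoding* (SS-BMD) achieves the rate

$$R_{\rm BMD}=\mathbb H(\boldsymbol B)-\sum_{i=1}^m\mathbb H(B_i|Y) \tag{1}$$

for any distribution of the input label $\boldsymbol B=(B_1,\dots,B_m)$. He implemented the scheme by placing a matcher in front of a systematic encoder, and this design became probabilistic amplitude shaping [2]. The matcher in [1] can overflow, and the paper closes by asking for matchers with zero error.

Such matchers are now standard. They index a set of sequences by enumerative coding [3] or arithmetic coding. The set is usually a type class [4], [5] or a sphere [6], [7], and targets with memory are treated in [8]. Their rate loss vanishes only for long blocks, and long blocks cost more per symbol:

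- Exact enumeration computes with integers of order $n$ bits.
- The finite-precision matcher in [9] needs registers of order $\log n$ bits for every symbol.
- Fast enumeration [10] and succinct data structures [11] spend a polylogarithmic number of bit operations per symbol.
- The sampler in [12] generates sequences of a given type in linear time on a random access machine, with an overhead of order $1/\log n$ in the number of random bits.

To our knowledge, no published method gives a vanishing rate loss for general targets with a bounded number of gates per symbol.

In Sec. II, we state that a bounded number of gates per symbol suffices even for a loss of one bit per *block*. The guarantee holds for every data word. In Sec. III, we deduce that the rate (1) is achievable with a transmitter complexity per symbol that depends neither on the gap to (1) nor on the error probability. The matcher is outlined in Sec. IV and constructed in Sec. V.

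The construction uses the splitting of sets into parts of size $2^\ell$ due to Elias [13], organized in a tree as in [10], [11]. It also needs a circuit that closes the gaps between words of variable length. The closest earlier work is the compaction circuit of Asharov, Lin and Shi [14], which routes $n$ bits with $n(\log^*n)^{O(1)}$ gates. Their linear bound for payloads of constant length only guarantees that the multiset of payloads is kept, which is not enough for a matcher. The routing circuit that we need is constructed in the appendix.

## II. Gate Count of Zero-Error Matching

A *circuit* consists of Boolean gates with two inputs. Fan-out is free, and constants may be wired in.

Fix a finite directed graph $\mathcal G$ with edge set $\mathcal A$ and a start state. Loops and parallel edges are allowed. The edges are our letters, so a graph with one state is an ordinary alphabet. The *composition* $t(x)\in\mathbb N^{\mathcal A}$ of a path $x$ counts how often each edge is used. A *shaping set* with $r$ constraints is a nonempty set

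$$\mathcal S=\{\text{paths }x\text{ of length }n\text{ from the start state}:\ w_i\cdot t(x)\le E_i,\ i=1,\dots,r\}. \tag{2}$$

The real vectors $w_i$ and the real numbers $E_i$ are arbitrary and may depend on $n$.

**Theorem 1.** *For every $\mathcal G$ and $r$ there is a constant $C$ such that the following holds for every $n$ and every shaping set (2).*

*(a) If $2^k\le(1-1/n)|\mathcal S|$, there are circuits $f$ and $g$ with at most $Cn$ gates such that $f(u)\in\mathcal S$ and $g(f(u))=u$ for all $u\in\{0,1\}^k$.*

*(b) If $2^k\ge(1+1/n)|\mathcal S|$, there are circuits $f$ and $g$ with at most $Cn$ gates such that $g(x)\in\{0,1\}^k$ and $f(g(x))=x$ for all $x\in\mathcal S$.*

*Proof:* See Sec. V and the appendix. ∎

Part (a) gives a matcher and a dematcher, and part (b) gives a lossless source code. The words of a deterministic finite automaton are converted to and from its paths with $O(n)$ gates, and acceptance is a linear condition on the composition. The theorem therefore also covers constrained codes, for example balanced runlength-limited codes.

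## III. Shaping for Memoryless Channels

### A. Constant Composition and Sphere Shaping

The type class with composition $\tau$ is given by the constraints $t_e(x)\le\tau_e$, $e\in\mathcal A$. For amplitude shift keying (ASK) on the Gaussian channel, a sphere is given by one constraint, whose weights are the squared amplitudes. In both cases, Theorem 1 allows $k=\lfloor\log_2|\mathcal S|\rfloor-1$ for $n,|\mathcal S|\ge2$. No zero-error matcher into $\mathcal S$ has more than $\lfloor\log_2|\mathcal S|\rfloor$ input bits.

The least informational divergence of a matcher from a nonuniform memoryless target grows as $\frac12\log_2n$ [15], [16]. Linear size suffices for this growth.

**Corollary 1.** *Let $Q$ be a fixed nonuniform distribution with full support on a finite alphabet, and let $U$ consist of $k=\lfloor n\mathbb H(Q)\rfloor$ uniform bits. There are a zero-error matcher $f$ and a dematcher with $O(n)$ gates such that*

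$$\mathbb D(P_{f(U)}\Vert Q^n)\le\tfrac12\log_2n+O(1).$$

*Proof:* Let $E=k+\frac12\log_2n+w+1$ and $\mathcal S=\{x:-\log_2Q^n(x)\le E\}$. By the Berry–Esseen theorem, for a large constant $w$ and all large $n$, the event $E-w<-\log_2Q^n(x)\le E$ has $Q^n$-probability at least $1/\sqrt n$. Each sequence in it has probability below $2^{w-E}$, so $|\mathcal S|\ge2^{k+1}$. Theorem 1(a) applies, and the divergence is at most $E-k$. ∎

### B. SS-BMD

**Theorem 2.** *For every $m$ there is a constant $C_m$ with the following property. Consider a memoryless channel with input alphabet $\{0,1\}^m$, an input distribution $P_{\boldsymbol B}$, a rate $0<R<R_{\rm BMD}$, and $\epsilon>0$. There is a code of rate at least $R$ and average error probability at most $\epsilon$ whose encoder has at most $C_m$ gates per channel use. Every codeword has an empirical distribution within $\epsilon$ of $P_{\boldsymbol B}$. The receiver decodes a short repetition code and then applies a bit-metric decoder block by block.*

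*With a symbol metric, the same holds for all $0<R<\mathbb I(\boldsymbol B;Y)$.*

*Proof:* We chain blocks as in [17]. We also use the theorem of Ishai, Kushilevitz, Ostrovsky and Sahai [18] that there is a pairwise independent family of functions $\{0,1\}^N\to\{0,1\}^N$ whose members have circuits with $O(N)$ gates.

Let $V=\sum_i\mathbb H(B_i|Y)$ and choose $\eta>0$ with $R<R_{\rm BMD}-3\eta$. Choose compositions $\tau$ on the support of $P_{\boldsymbol B}$ with $\tau/n\to P_{\boldsymbol B}$. Theorem 1 gives a matcher $f$ into the type class with $k=n\mathbb H(\boldsymbol B)-o(n)$. Put $\ell=\lceil n(V+2\eta)\rceil$ and $J=\lceil\sqrt n\rceil$. Draw independent hash functions $h_1,\dots,h_J$ on $mn$ bits and truncate their outputs to $\ell$ bits.

The transmitter sends the blocks

$$x_j=f\bigl(h_{j-1}(x_{j-1}),D_j\bigr),\qquad j=1,\dots,J,$$

where $D_j$ consists of $k-\ell$ data bits and the first hash value is zero. It then repeats each bit of $h_J(x_J)$ $\lceil\log^2n\rceil$ times, using two inputs with different output distributions. This trailer has length $o(Jn)$ and vanishing error probability. The claims on the rate, the empirical distribution and the gate count hold for large $n$.

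The receiver works backwards. Knowing $h_j(x_j)$, it selects among all sequences with this hash value the one that maximizes the bit-metric

$$q(x,y)=\prod_{t=1}^n\prod_{i=1}^mP_{B_i|Y}(x_{t,i}|y_t).$$

The dematcher then returns $D_j$ and $h_{j-1}(x_{j-1})$.

The variables $\log P_{B_i|Y}(B_i|Y)$ have finite variance. By Chebyshev's inequality, the transmitted block has metric at least $2^{-n(V+\eta)}$, except with probability $O(1/n)$. Since $\sum_xq(x,y)=1$, at most $2^{n(V+\eta)}$ sequences have such a metric. The block $x_j$ and its channel output are independent of $h_j$, so each competitor has the correct hash value with probability $2^{-\ell}$. The total error probability is thus at most $J(O(1/n)+2^{-n\eta})+o(1)\to0$. Some fixed choice of the hash functions does at least as well as this average.

For the last claim, use the metric $P_{\boldsymbol B|Y}$ and $V=\mathbb H(\boldsymbol B|Y)$. ∎

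### C. Discussion

Theorem 2 applies to $2^m$-ASK on the Gaussian channel and, after labeling the inputs, to every discrete memoryless channel. The constant $C_m$ does not depend on $R$. In contrast, a mapper from a fixed number of uniform code bits to one symbol produces only dyadic distributions, so its input length must in general grow as the shaping gap is closed.

## IV. Matcher Design

We cut the sequence into blocks of length $s$, where $s$ is a small power of $n$. The possible blocks are partitioned into $s^{O(1)}$ *classes*. Each class has a single composition, and its size is a power of two.

A sequence is then described by its list of classes and by a string of unconstrained bits that selects one member of each class. The class list is short, so we can afford an accurate arithmetic coder for it. The bit string is long, but it can be extracted without any loss in a tree whose levels have summable costs.

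The bits appear at data-dependent positions. They are collected by the following circuit.

**Lemma 1 (Routing).** *For every $N$ there is a circuit with $O(N)$ gates that takes $N$ flags and $N$ data bits and permutes the data bits as follows. If $L$ flags are set, the flagged positions beyond $L$ are exchanged in pairs with the unflagged positions among the first $L$. All other positions are fixed. The pairing depends only on the flags.*

The arithmetic coder gets its probabilities from the following algorithm.

**Lemma 2 (Counting).** *Fix $\mathcal G$. Suppose we are given a state $v$ and a bounded number of linear inequalities with integer coefficients of $O(\log n)$ bits. Let $Z$ be the number of pairs $(x,x')$ of paths of length at most $n$ such that $x$ starts in $v$, $x'$ starts where $x$ ends, and $(t(x),t(x'))$ satisfies the inequalities. Then $Z$ can be computed as a floating-point number with relative error at most $n^{-6}$ in time $(\log n)^{O(1)}$.*

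Both lemmas are proved in the appendix.

## V. Implementation

We now prove Theorem 1. Constants may depend on $\mathcal G$ and $r$. We may assume that $n$ is large. In part (b) we may take $k$ minimal, so $k=O(n)$ in both parts.

### A. Standard Circuits

We use three facts.

- **(S1)** Adding or subtracting $N$-bit integers, counting the ones among $N$ bits, and writing a number up to $N$ in unary take $O(N)$ gates.
- **(S2)** A sorting network [19] sorts $N$ records of $b$ bits with $N(b+\log N)^{O(1)}$ gates. It consists of $2\times2$ switches, so it can be undone. Sorting and scanning lets us count, rank or sum the records with equal keys. Sorting $N$ queries together with a wired-in table of at most $N$ entries answers all queries at the same cost.
- **(S3)** $T$ steps of a multitape Turing machine can be simulated with $O(T\log T)$ gates [20].

We may assume that the constraints in (2) have integer coefficients of $O(\log n)$ bits. Indeed, a constraint splits $\{0,\dots,n\}^{\mathcal A}$ into two parts. The pairs $(w,E)$ with $w\cdot t\le E$ on the first part and $w\cdot t\ge E+1$ on the second form a nonempty polyhedron of fixed dimension. By Cramer's rule, it contains a rational point of $O(\log n)$ bits.

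### B. Classes

We partition the paths of length $2^j$, from any state, into *level $j$ classes*. The paths in a class have the same start state and composition, and hence the same end state. The size of a class is a power of two. A level 0 class is a single edge.

For $j\ge1$, consider the pairs of level $j-1$ classes that can be concatenated, with sizes $2^{\ell'}$ and $2^{\ell''}$. Group the pairs by start state, total composition and $\ell'+\ell''$. Cut each group into parts whose sizes are distinct powers of two. A part with $2^i$ pairs defines a level $j$ class, namely the set of all concatenations from these pairs. It has $2^{i+\ell'+\ell''}$ elements. We number the pairs of the part by $i$-bit words, which we call *residues*.

A level $j$ class determines the length of its residue, and together with the residue it determines the classes of the two halves. Hence a path in a class of size $2^\ell$ is determined by its class and the residues at all nodes of its binary tree. These residues have $\ell$ bits in total.

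There are at most $(2^j+1)^{|\mathcal A|}$ compositions. The number of values of $\ell'+\ell''$ and the number of parts per group are both at most $1+2^j\log_2|\mathcal A|$. So there are at most $K_j=2^{\kappa(j+1)}$ level $j$ classes for a constant integer $\kappa\ge1$, and level $j$ residues have $O(j)$ bits.

Let $h$ be the largest integer with $2^hK_h^2\le n$. Put $s=2^h$ and $M=\lfloor n/s\rfloor$. Then

$$s=n^{\Omega(1)},\qquad M\ge K_h^2\ge s.$$

We cut a path of length $n$ into $M$ blocks of length $s$ and fewer than $s$ blocks of length one. Its *class list* $c$ consists of the classes of all blocks. Let $2^{L(c)}$ be the product of the class sizes. Membership in $\mathcal S$ depends only on the class list. So every class list that occurs in $\mathcal S$ belongs to exactly $2^{L(c)}$ elements of $\mathcal S$.

### C. Packing the Residues

We show that $O(n)$ gates convert a path $x$ into a pair $(c,z)$ with $z\in\{0,1\}^{L(c)}$, and back.

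Level $j$ has at most $n2^{-j}$ nodes. At each node, the conversion between a pair of classes and a class with a residue is a look-up in a table with at most $K_{j-1}^2$ entries of $O(j)$ bits. We apply (S2) to batches of $K_{j-1}^2$ nodes. There are at least $M\ge K_{j-1}^2$ nodes, so all look-ups together take

$$\sum_jn2^{-j}j^{O(1)}=O(n)$$

gates.

Each level $j$ node gets $O(j)$ slots for its residue, and the slots in use are flagged. We order the slots by level, from $h$ down to 1. Let $N_j=O(nj2^{-j})$ be the number of slots on the levels $j,\dots,h$, and let $L_j$ be the number of residue bits on these levels, with $L_{h+1}=0$.

For $j=h,\dots,1$, we apply Lemma 1 to the first $N_j$ slots. We flag the first $L_{j+1}$ positions and the used slots of level $j$. After this step, the residue bits of the levels $j,\dots,h$ fill the first $L_j$ positions, and no later step moves them. The string $z$ consists of the first $L_1=L(c)$ bits of the final array.

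To invert the map, we again go from $j=h$ down to 1. The level $j$ classes and the number $L_{j+1}$ determine the flags of step $j$. The permutation in Lemma 1 is its own inverse. Applied to the first $N_j$ positions of the zero-padded string $z$, it therefore returns the level $j$ residues to their slots. A look-up then gives the level $j-1$ classes.

Both directions take $O(n+\sum_jN_j)=O(n)$ gates. For fixed $c$, the map $x\mapsto z$ is an injection between sets of size $2^{L(c)}$, so it is a bijection. We read $z$ as an integer in $[0,2^{L(c)})$, with the first bit least significant.

### D. A Probability Model for the Class List

We determine the class list by $O(M\log n)\le n$ binary questions.

1. Block by block, we ask for the binary digits of each entry of the block's composition, most significant digit first.
2. We ask for the first digit of the class number of every long block, then for the second digit of every long block, and so on.

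For a string $\omega$ of answers, let $\mathcal S_\omega$ be the set of sequences in $\mathcal S$ that agree with it. If $\mathcal S_\omega$ is nonempty, the next answer $b$ has probability $p=|\mathcal S_{\omega b}|/|\mathcal S_\omega|$. We compute estimates $\hat p$ for the two answers that sum to one and satisfy

$$|\hat p-p|\le n^{-5}. \tag{3}$$

In the first phase, the compositions of the earlier blocks are known. They determine the start state of the current block, and they contribute a common factor to $|\mathcal S_{\omega0}|$ and $|\mathcal S_{\omega1}|$. The remaining factor counts the pairs formed by the current block and the rest of the path. The two lengths, the known digits and the constraints (2) give a bounded number of linear inequalities. Lemma 2 yields (3) in time $(\log n)^{O(1)}$.

In the second phase, $\mathcal S_\omega$ is a product over the blocks. Hence $p$ depends only on the start state, the composition and the known class digits of one block. The estimates fit in a table with $O(K_h^2)=O(M)$ entries. Before each of the $O(\log n)$ passes over the blocks, we fetch the entries for all blocks by sorting.

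A Turing machine thus produces all estimates along one sequence of answers in time $M(\log n)^{O(1)}$.

### E. Arithmetic Coder

We use finite-precision arithmetic coding as in [4], [9]. Let $W_0$ be the power of two in $[n^5,2n^5)$. An answer string gets an interval $[a2^{-e},(a+W)2^{-e})$ with integers $a,e$ and $W_0\le W<2W_0$. The empty string gets $[0,1)$.

To split an interval, take an answer with $\hat p\le1/2$. It gets the width

$$W'=\lfloor W\max(\hat p-n^{-5},0)\rfloor\ \text{ in case (a)},\qquad W'=\lceil W(\hat p+n^{-5})\rceil\ \text{ in case (b)}.$$

The other answer gets the width $W-W'$. A nonzero width is then rescaled by a power of two to lie in $[W_0,2W_0)$.

In case (a), (3) gives $p-3n^{-5}\le W'/W\le p$. The other answer has probability at least $1/2-n^{-5}$. So both answers get at most $1+n^{-4}$ times their true share of the interval. In particular, impossible answers get empty intervals. In case (b), we have $p\le W'/W\le p+3n^{-5}$, and both answers get at least $1-n^{-4}$ times their true share.

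Let $I_c$ be the final interval of a class list $c$ that occurs in $\mathcal S$. The true shares multiply to $2^{L(c)}/|\mathcal S|$. Hence

$$|I_c|\le(1+n^{-4})^n\,\frac{2^{L(c)}}{|\mathcal S|}\le2^{L(c)-k}\qquad\text{in case (a)}, \tag{4}$$

$$|I_c|\ge(1-n^{-4})^n\,\frac{2^{L(c)}}{|\mathcal S|}\ge2^{L(c)-k}\qquad\text{in case (b)}. \tag{5}$$

The intervals $I_c$ are disjoint, and in case (a) they cover $[0,1)$.

The exponent $e$ grows by $O(\log n)$ per question, so all endpoints have $O(M\log^2n)$ binary digits. To find the interval that contains a point $\xi$, a Turing machine keeps the offset $\lfloor2^e\xi\rfloor-a\in[0,W)$ and appends the next digits of $\xi$ whenever it rescales. To find the left endpoint of $I_c$, it records the increments of $a$ and adds them in one backward pass. Both tasks take time $M(\log n)^{O(1)}$. By (S3), they take $o(n)$ gates.

### F. Matcher and Dematcher

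We identify $\{0,1\}^k$ with the integers in $[0,2^k)$. The integers $u$ with $u2^{-k}\in I_c$ are consecutive and start at $A_c=\lceil2^k\inf I_c\rceil$. The two circuits are as follows.

- The circuit $f$ finds $c$ with $u2^{-k}\in I_c$, computes $z=u-A_c$, and converts $(c,z)$ into a path.
- The circuit $g$ converts a path into $(c,z)$ and outputs $A_c+z$.

In case (a), (4) implies $0\le u-A_c<2^{L(c)}$. So $f(u)\in\mathcal S$ and $g(f(u))=u$. In case (b), (5) implies $(A_c+z)2^{-k}\in I_c$ for all $0\le z<2^{L(c)}$. So $g(x)<2^k$ and $f(g(x))=x$. By (S1) and Secs. V-C and V-E, both circuits have $O(n)$ gates. This proves Theorem 1. ∎

## VI. Conclusions

For a fixed alphabet, a fixed finite-state constraint and a fixed number of cost constraints, zero-error matching within one bit of the optimum takes a bounded number of gates per symbol. Closing the shaping gap therefore does not force the transmitter complexity per symbol to grow. The construction is not a practical design: its constants are very large, it uses wired-in tables, and its arithmetic coder is sequential. We do not know whether logarithmic depth is possible at the same size, or whether the factors $1\pm1/n$ can be removed.

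## Appendix

Notation is local to each of the two proofs.

### A. Proof of Lemma 1

We call a circuit *linear* if its data bits pass only through XOR gates and through AND gates whose other input depends only on the flags. For fixed flags, it computes a linear map $\Lambda$ over $\mathbb F_2$. Reversing the data wires, and exchanging XOR with fan-out, computes $\Lambda^{\mathsf T}$ with the same order of gates.

**Lemma 3.** *There is $\delta>0$ such that for all large $N$, a linear circuit with $O(N)$ gates does the following. For every flagged set $T\subseteq[N]$ with $|T|\le\delta N$, there is an injection $\sigma:T\to[\lfloor N/2\rfloor]$ such that the circuit maps the unit vector at $x$ to the unit vector at $\sigma(x)$, for all $x\in T$.*

*Reduction to Lemma 3:* This step follows [21], [14]. Color the flagged positions beyond $L$ red and the unflagged positions among the first $L$ blue. The two colors are equally frequent, and we must exchange them in pairs.

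Fix a graph on $[N]$ with $O(N)$ edges in which any two disjoint sets of size at least $\delta N/2$ are joined by an edge. A random graph has this property, by a union bound over at most $4^N$ pairs of sets. Go through the edges. Whenever the endpoints are red and blue, exchange their bits and erase both colors. Fewer than $\delta N$ colored positions remain.

Move the bits and colors of these positions into an array of half the size by Lemma 3, and solve the problem there recursively. The transposed circuit returns the results, since $(\Lambda^{\mathsf T}w)_x=w_{\sigma(x)}$ for $x\in T$. The total size is $O(N+N/2+\cdots)=O(N)$.

It remains to prove Lemma 3. We store $T$ in invertible Bloom lookup tables [22] and repeatedly remove elements that are alone in a cell. As $T$ shrinks, we merge cells, so that later rounds are cheaper. The difficulty is to update all tables with far fewer than $N$ gates per round. For this purpose, the hash functions are built from the coset geometry of Kaufman and Oppenheim [23].

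*Parameters:* Fix a large even constant $K$, and then a power of two $a_{-1}$ that is large in terms of $K$. Put

$$a_j=a_{j-1}^K,\qquad q_j=a_j^{20},\qquad D_j=a_{j-2},\qquad\delta=a_2^{-10}.$$

Let $J\ge1$ be the least index with $a_J\ge\log^2N$. Then $q_{J+1}=(\log N)^{O(1)}$.

*Points, lines and planes:* Let $\mathbb F$ be the smallest extension of $\mathbb F_{q_{J+1}}$ with $|\mathrm{SL}_3(\mathbb F)|^2\ge N$. It contains the fields $\mathbb F_{q_1}\subset\dots\subset\mathbb F_{q_{J+1}}$. Embed $\mathbb F$ diagonally in $R=\mathbb F\times\mathbb F$. Let $\theta\in R$ be a pair of generators of $\mathbb F$ over $\mathbb F_2$ with different minimal polynomials. Then $\theta$ is a unit and $R=\mathbb F_2[\theta]$. In $G=\mathrm{SL}_3(R)=\mathrm{SL}_3(\mathbb F)^2$, define

$$h_1(\xi)=I+\xi E_{12},\quad h_2(\xi)=I+\xi E_{23},\quad h_3(\xi)=I+\xi\theta E_{31},\qquad\xi\in\mathbb F.$$

The three elements $h_\alpha(1)$ generate $G$. To see this, let $S_{ij}$ be the additive group of all $c$ such that $I+cE_{ij}$ is generated. Commutators give $S_{ij}S_{jl}\subseteq S_{il}$ for distinct $i,j,l$. Hence $\theta\in S_{32}\cap S_{21}$ and $\theta S_{12}\subseteq S_{12}S_{23}S_{32}\subseteq S_{12}$. So $S_{12}=R$, and the same inclusions give $S_{ij}=R$ for all $i\ne j$.

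We have $|G|/N=(\log N)^{O(1)}\le|\mathbb F|$. So there is a subgroup $\Gamma$ of $\{I\}\times\mathrm{SL}_3(\mathbb F)$, whose order is a power of two, such that $\Omega=\Gamma\backslash G$ has between $N$ and $2N$ *points*. We identify $[N]$ with a subset of $\Omega$. The group $G$ acts transitively on $\Omega$ from the right.

A *level $j$ line in direction $\alpha$* is an orbit of $h_\alpha(\mathbb F_{q_j})$. Any two of these three groups generate a Heisenberg group of order $q_j^3$, whose orbits are the *level $j$ planes*. This group acts freely, because only its identity has a trivial first component. So a line has $q_j$ points, and a plane consists of $q_j^2$ lines in each of its two directions.

For each $\alpha$, choose a base point $x_0$ in every orbit of $h_\alpha(\mathbb F)$ and give $x_0h_\alpha(\xi)$ the coordinate $\xi$. Write $\xi$ in a basis over $\mathbb F_2$ whose initial segments span the fields $\mathbb F_{q_j}$. The first $\log_2q_j$ bits are the *level $j$ coordinate*. A move along a level $j$ line overwrites these bits and leaves the others unchanged.

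*Expansion:* Fix a level and write $q=q_j$, $a=a_j$ and $\lambda=a^{-10}=q^{-1/2}$. Let $P_\alpha$ and $P_{\alpha\beta}$ be the orthogonal projections that average a function on $\Omega$ over lines and over planes. The next estimates follow the angle method, see [24]. We have

$$\|P_\alpha P_\beta-P_{\alpha\beta}\|\le\lambda. \tag{6}$$

To prove (6), decompose the functions by the characters $\chi$ of the center of the Heisenberg group. For trivial $\chi$, the two subgroups commute and $P_\alpha P_\beta=P_{\alpha\beta}$. For nontrivial $\chi$, we have $P_{\alpha\beta}=0$. If $f=P_\beta f$, the translates $h_\alpha(\xi)f$ are eigenvectors of the operators $h_\beta(\zeta)$ with the distinct characters $\zeta\mapsto\chi(\xi\zeta)$. They are orthogonal, so $\|P_\alpha f\|=\lambda\|f\|$.

Put $Q_\alpha=I-P_\alpha$ and $\Delta=Q_1+Q_2+Q_3$. By (6), the sum of the projections $P_\alpha-P_{\alpha\beta}$ and $P_\beta-P_{\alpha\beta}$ has norm at most $1+\lambda$. So $Q_\alpha+Q_\beta$ has no eigenvalue in $(0,1-\lambda)$, which gives

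$$Q_\alpha Q_\beta+Q_\beta Q_\alpha\succeq-\lambda(Q_\alpha+Q_\beta).$$

Summing over the three pairs gives $\Delta^2\succeq(1-2\lambda)\Delta$. By transitivity, the kernel of $\Delta$ consists of the constants.

Let $f$ have mean zero and norm one, and let $g=P_1P_2P_3f$. By (6), the projections commute up to an error of norm $2\lambda$. Hence $Q_1g=0$, $\|Q_2g\|\le2\lambda$ and $\|Q_3g\|\le4\lambda$. It follows that $(1-2\lambda)\|g\|^2\le\langle g,\Delta g\rangle\le20\lambda^2$, so $\|g\|\le5\lambda$.

Now let $0<|U|\le\lambda|\Omega|$, and suppose that every line that meets $U$ contains at least $\vartheta q$ points of $U$. Then

$$\vartheta^3|U|\le\langle1_U,P_1P_2P_31_U\rangle\le6\lambda|U|.$$

So every such set $U$ meets some line in at least one and at most $2qa^{-10/3}$ points.

Call a line *heavy* for a set $T$ if it contains more than $q/a^2$ points of $T$. We claim:

$$\text{if }|T|\le a^{-10}|\Omega|,\text{ then at most }|T|/a\text{ points of }T\text{ lie on three heavy lines.} \tag{7}$$

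There are at most $3a^2|T|/q$ heavy lines. By the previous paragraph, the points in question can be deleted line by line, with at most $2qa^{-10/3}$ points for each heavy line. So their number is at most $6a^{-4/3}|T|\le|T|/a$.

*Hash functions:* At level $j$, fix a set $F_j\subset\mathbb F_{q_j}$ of size $q_j/a_j$ and put $\gamma=\log_2(8q_j)/D_j$. There are $D_j$ maps $\mathbb F_{q_j}\to F_j$ such that, in every set $U$ of size at most $q_j/a_j^2$, at most $\gamma|U|$ elements collide with another element of $U$ under all of the maps.

To see this, choose the maps at random. Fix $U$ of size $u$ and a subset of size $u'>\gamma u$, and reveal the values on the subset last. If all its elements collide under one map, at least $u'/2$ of them land on values that were taken before. This has probability at most $2^{u'}a_j^{-u'/2}\le2^{-u'}$. For all maps together, the probability is at most $(8q_j)^{-u}$. There are at most $(2q_j)^u$ choices of the two sets, and $\sum_{u\ge1}4^{-u}<1$.

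Applying one of these maps to the level $j$ coordinate in one of the three directions gives $3D_j$ maps $\phi:\Omega\to\Omega$. Each takes its values in a fixed set of $|\Omega|/a_j$ points. A map *isolates* $x\in T$ if no other point of $T$ has the same image. By (7), if $|T|\le a_j^{-10}|\Omega|$, then all but

$$(1/a_j+3\gamma)|T|\le D_j^{-1/2}|T|$$

points of $T$ are isolated by some level $j$ map.

Let $\mathcal H_j$ be the family of all compositions $\Phi=\phi_j\circ\dots\circ\phi_1$ with one map from each level. Its size $H_j$ satisfies $H_j\le D_j^2$ and $H_{j-1}\le D_j^{1/4}$. Apply the last bound to the sets $\Phi(T)$, $\Phi\in\mathcal H_{i-1}$. It shows that at most $H_{i-1}D_i^{-1/2}|T|$ points are isolated by a member of $\mathcal H_{i-1}$ but by no member of $\mathcal H_i$. Since $\sum_iD_i^{-1/4}\le1/2$, we obtain:

$$\text{if }|T|\le a_j^{-10}|\Omega|,\text{ then at least half of the points of }T\text{ are isolated by some }\Phi\in\mathcal H_j. \tag{8}$$

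*Tables:* The circuit works in stages $j=1,\dots,J$. From now on, $T$ denotes the flagged points that have not yet been removed. Stage $j$ starts with $|T|\le a_{j+1}^{-10}|\Omega|$.

In stage $j$, each $\Phi\in\mathcal H_j$ has a table with $|\Omega|/a_j$ cells, located at the possible values of its last map. The *address* of $x$ under $\Phi$ is the list of the $j$ coordinates that are overwritten on the way from $x$ to $\Phi(x)$. The cell at $y$ stores the number of points $x\in T$ with $\Phi(x)=y$, the XOR of their addresses, and the XOR of their data bits. This takes $O(\log q_j)$ bits.

The tables of stage 1 are built from the input with $O(N)$ gates. For $j\ge2$, the table of $\phi\circ\Phi$ is obtained by adding up cells of the table of $\Phi$. The new address entry is the same for all points in an old cell, so its XOR is determined by the parity of the count. Building the tables of stage $j$ thus takes $O(H_j|\Omega|a_{j-1}^{-1}\log q_j)\le N/\sqrt{a_{j-1}}$ gates.

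*Routes:* Fix $\Phi,\Phi'\in\mathcal H_j$. Every cell of $\Phi$ with count one issues a packet for its point $x$. Using the address, the packet makes $j$ moves back to $x$. It then makes $j$ moves to $\Phi'(x)$ and records the address of $x$ under $\Phi'$. All packets move simultaneously and in the same direction. A level $i$ map is at most $q_i$-to-one, so at most $\mu=q_j^2$ packets are ever at the same point.

We implement this route with the lines and planes of level $j+1$, and we write $q=q_{j+1}$ and $a=a_{j+1}$. A packet is kept, with its coordinate, in a buffer of one of the three lines through its location. Initially, the table cells serve as buffers of their lines in direction 1.

Each plane has sorting networks for the buffers of its lines. Inside a plane, arithmetic in $\mathbb F_q$ converts between the coordinates of the two directions. This needs a table with one entry per line, namely the position of its point with coordinate zero, which is read by (S2). The route starts with the first of the following steps and then alternates between them.

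*1) Settling.* Each line counts the packets that are located on it. This is done within the planes, since two intersecting lines lie in a common plane. Each packet is transferred to the first of its three lines that carries at most $\mu q/a^2$ packets, into a buffer of this size. If there is no such line, the packet is dropped. A dropped packet is on three lines that are heavy for the set of occupied points. By (7), at most $\mu|T|/a$ packets are dropped.

*2) Moving in direction $\beta$.* Packets in buffers of direction $\beta$ only change their coordinates. For $\alpha\ne\beta$, each plane with directions $\alpha,\beta$ collects the packets from its buffers of direction $\alpha$ and moves them. Their number $u$ is at most $\mu q^3/a^2$, and they stay in the plane. Each of them is put on one of its two lines in the plane that carries at most $q/\sqrt a$ of these packets, into a buffer of this size. If there is no such line, it is dropped.

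Let $A$ and $B$ be the unions of the overfull lines of the plane in the two directions. Then $|A|,|B|\le u\sqrt a$, and (6) gives

$$|A\cap B|=\langle1_A,P_\alpha P_\beta1_B\rangle\le\frac{u^2a}{q^3}+a^{-10}u\sqrt a\le\frac{2\mu u}{a}.$$

So at most $2\mu^2|T|/a$ packets are dropped in all planes together.

A route therefore loses at most $3(2j+1)\mu^2|T|/a_{j+1}\le|T|/(4H_j^2)$ packets. Once the switches are set, each surviving packet has its own path, and bits can be sent along it in either direction. At the end of the route, each plane can sort its packets together with its cells of $\Phi'$ and subtract the packets from the cells. No packet is lost in this last step.

Each table cell costs $(\log q_{j+1})^{O(1)}$ gates. There are $O(j|\Omega|/\sqrt{a_{j+1}})$ further buffer slots. Each costs $q_j^{O(1)}$ gates, including the evaluation of the hash maps. These exponents are absolute constants. For large $K$, all $H_j^2$ routes together thus take at most $Na_j^{-3/4}$ gates.

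*Rounds:* A round treats the tables $\Phi\in\mathcal H_j$ one after another. For each $\Phi$, it sets up the routes to all $\Phi'\in\mathcal H_j$ and returns an acknowledgment for every packet that arrives. A point is *removed* if all its packets arrived. Its data bit, which is the data bit of its cell, is written to a fresh output slot reserved for this cell in this round. Unused output slots are zero. The removed points then send their data bits along their routes and are subtracted from all tables. The other packets are ignored. So the tables remain exact.

A point that is isolated at the start of the round stays isolated as other points are removed. By (8), at least half of $T$ is isolated, and at most $|T|/4$ packets are lost in the round. So the round removes at least a quarter of $T$.

*Gate count:* Stage $j<J$ runs $O(\log a_{j+2})$ rounds, which establishes the condition for stage $j+1$. Stage $J$ runs $O(\log N)$ rounds, after which $T$ is empty. In both cases, there are $O(\sqrt{a_j})$ rounds. Each has $O(Na_j^{-3/4})$ gates and output slots. In total, the rounds have

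$$O\Bigl(N\sum_{j\ge1}a_j^{-1/4}\Bigr)\le N/2$$

gates and output slots. Building the tables takes $O(N)$ gates.

All counts, addresses and switch settings depend only on the flags, so the circuit is linear. For data supported on the flagged set, each flagged bit reaches exactly one output slot of its own. This proves Lemma 3 and hence Lemma 1. ∎

### B. Proof of Lemma 2

We use two results on rational polytopes of fixed dimension. A linear function can be maximized over the integer points in polynomial time [25]. A rational polynomial can be summed over the integer points in time polynomial in the input length and the degree [26], [27].

*Reduction to multinomial coefficients:* Suppose the composition $t$ satisfies the flow conditions for a path from $v$ to $v'$. By the BEST theorem [28], a path with this composition corresponds to the following two choices. First, the last exits from the visited states other than $v'$ form a tree directed towards $v'$, with edges in the support of $t$. Second, the remaining exits from each state are put in an arbitrary order.

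There are boundedly many choices of end states, supports and trees for $x$ and $x'$. So $Z$ is a sum of boundedly many terms of the form

$$\sum_{y\in P\cap\mathbb Z^d}M(y),\qquad M(y)=\prod_g\frac{y_g!}{\prod_{e\in g}y_e!},\qquad y_g=\sum_{e\in g}y_e.$$

Here $d$ is fixed, the coordinates are partitioned into groups $g$, and $P\subseteq[0,n]^d$ is a polytope described by $O(\log n)$ bits.

Cut $P$ into $(\log n)^{O(1)}$ pieces in which each coordinate is either zero or lies in a range $[Y_e,1.05Y_e]$ with $Y_e\ge1$. It suffices to treat one piece, which we again call $P$. We omit its zero coordinates. Below, real constants are rounded to $O(\log n)$ digits, with a sufficiently large implied constant.

*Concavity:* Put $p_e(y)=y_e/y_g$ for $e\in g$, and

$$F(y)=-\sum_ey_e\ln p_e(y),\qquad\ell_{y'}(y)=-\sum_ey_e\ln p_e(y').$$

By Stirling's formula, $\ln M=F+O(\log n)$. Put $Y_g=\sum_{e\in g}Y_e$, $\omega_e=\lceil Y_g/\sqrt{Y_e}\rceil$, and

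$$\rho(y,y')=\max_e\omega_e|p_e(y)-p_e(y')|.$$

The difference $\ell_{y'}(y)-F(y)$ is the sum over the groups of $y_g$ times the divergence of $p(y)$ from $p(y')$. On $P$, the ratios $p_e(y)/p_e(y')$ are bounded above and below, so this divergence is comparable to the $\chi^2$-distance. Hence there are constants $b_0,b_1>0$ with

$$b_0\,\rho(y,y')^2\le\ell_{y'}(y)-F(y)\le b_1\,\rho(y,y')^2. \tag{9}$$

Let $F^*$ be the maximum of $F$ on the integer points of $P$. If two such points $y,y'$ agree modulo 2, their midpoint $\bar y$ is also an integer point of $P$. We have $\ell_{\bar y}(y)+\ell_{\bar y}(y')=2F(\bar y)\le2F^*$. With (9) and the triangle inequality, this gives

$$\tfrac12b_0\,\rho(y,y')^2\le2F^*-F(y)-F(y'). \tag{10}$$

*Locating the main terms:* Partition $P$ into half-open cells of side $h$ in the coordinates $\omega_ep_e(y)$. The cells are given by linear inequalities. We start with a power of two $h=O(n)$ for which there is only one cell.

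In each cell that has an integer point, find one such point $y^0$. Define the *score* of the cell as the maximum of $\ell_{y^0}$ over its integer points. By (9), the score exceeds the maximum of $F$ over these points by at most $b_1h^2$. Let $\sigma$ be the largest score, and discard the cells with a score below $\sigma-(b_1+1)h^2$.

Discarded points have $F<F^*-h^2$, so a maximizer is never discarded. Every remaining cell has a point with $F\ge F^*-(2b_1+1)h^2$. By (10), such points form at most $2^d$ clusters of diameter $O(h)$. So only $O(1)$ cells remain.

Halve $h$, subdivide the remaining cells, and repeat. The last step uses the smallest power of two with $h^2\ge b_2\ln n$, where $b_2$ is a large constant. In the final cells, also discard the points with $\ell_{y^0}(y)<\sigma-(b_1+1)h^2$. Every discarded point has $F<F^*-b_2\ln n$, so together they contribute at most a fraction $n^{-7}$ of the sum. The remaining points form the integer points of $O(1)$ polytopes, on each of which

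$$\rho(y,y^0)^2=O(\log n),\qquad0\le\sigma-\ell_{y^0}(y)=O(\log n). \tag{11}$$

*Polynomial approximation:* Consider one of these polytopes and write $\ell=\ell_{y^0}$. The difference

$$\frac{y_e}{y_e^0}-\frac{y_g}{y_g^0}=\frac{y_g}{y_e^0}\bigl(p_e(y)-p_e(y^0)\bigr)$$

has modulus at most $1/10$, and by (11) it is $O(\sqrt{\log n/y_e^0})$. We can therefore write

$$y_e=y_e^0\,(1+u_g/20+r_ez_e),\qquad0<r_e\le1/10,\qquad y_e^0r_e^2=O(\log n),$$

where $u_g$ and $z_e$ are affine functions of $y$ with values in $[-1,1]$.

Now regard the $u_g$ and $z_e$ as independent complex variables of modulus at most 2, and extend $M$ by the gamma function. Then $|y_e/y_e^0-1|\le0.3$, so $M$ is analytic and Stirling's formula still gives $\ln M=F+O(\log n)$.

The contribution of each group to $F-\ell$ is homogeneous of degree one and vanishes to second order at $y^0$. After taking out the factor $1+u_g/20$, we obtain

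$$|F-\ell|=O\Bigl(\sum_ey_e^0r_e^2\Bigr)=O(\log n).$$

Thus $n^{-O(1)}\le|Me^{-\ell}|\le n^{O(1)}$ on the polydisc of radius 2. By Cauchy's estimates, the Taylor polynomial of $Me^{-\ell}$ of degree $O(\log n)$ has relative error at most $n^{-8}$ on the polydisc of radius 1. Its coefficients follow from the derivatives of $\ln\Gamma$ at integers, which Euler–Maclaurin summation computes to the required precision in time $(\log n)^{O(1)}$.

By (11), a Taylor polynomial of degree $O(\log n)$ approximates $e^{\ell-\sigma}$ equally well. So $e^{-\sigma}M(y)$ is approximated by a rational polynomial in $y$ of degree $O(\log n)$, with relative error at most $n^{-7}$. We sum this polynomial over the polytope and multiply by $e^\sigma$ in floating-point arithmetic. All contributions to $Z$ are nonnegative, so the total relative error is at most $n^{-6}$. Every step takes time $(\log n)^{O(1)}$. ∎
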